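\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}

\title{On a short proof of consistency of the Bayesian estimator for ergodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Nurieva and Veretennikov on strong consistency of the Bayesian estimator for ergodic Markov chains with at most countably many states. One triangle inequality replaces the descriptive set theory on which the usual proofs rest. The printed statement needs a correction if the chain has transient states, and a necessary and sufficient condition covering that case is also proved.
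\end{abstract}

\section{Introduction}

The first thing asked of an estimator is that it should find the parameter in the long run. In the Bayesian setting the parameter $\theta$ is drawn from a prior, and the question is whether its conditional mean given $n$ observations tends to $\theta$ almost surely. Doob \cite{Doob} showed that it does for identifiable i.i.d.\ models. Nurieva and Veretennikov \cite[theorem 4]{NV} carried this over to ergodic Markov chains, with no continuity in the parameter and no absolute continuity between the laws of the observations. For dependent observations under other conditions see, for example, \cite{Yashin, DOR}.

Doob's method has two steps. Martingale convergence shows that the estimator has a limit, and it remains to show that this limit is $\theta$. For the second step one usually recovers a distribution from the infinite sample, and then recovers $\theta$ from the distribution. The difficulty is the measurability of the latter map. Miller \cite[section 4]{Miller} singles it out as the main part of the proof and settles it by the Lusin--Souslin theorem on inverses of Borel injections. Choi and Ramamoorthi \cite[proposition 7.4]{CR} also turn to set theory at this point. In \cite[section 4]{NV} the inverse map is treated by the theorem on Borel graphs, in a space of bivariate distribution functions with Prokhorov's metric.

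In the present paper no map is inverted. We draw a second parameter $\theta'$ from the posterior given the whole trajectory. The observed transition frequencies must fit $\theta'$ as well as they fit $\theta$, and so $\theta'=\theta$. Neither descriptive set theory nor a space of measures is needed. Only two textbook facts are quoted: convergence of conditional expectations, and existence of conditional distributions in $\mathbb R^m$.

The use of martingales and frequencies is due to Doob, and the passage to pairs of consecutive states follows \cite{NV}. The device of two conditionally independent copies which are forced to coincide is borrowed from Yamada and Watanabe \cite{YW}; see Kurtz \cite{Kurtz} for its abstract form. The possibility of exchanging the parameter with a posterior draw is known as the Nishimori identity (see, e.g., \cite{LM}), and the resulting bound with the factor two is a familiar one, in the spirit of \cite{CH}. What is offered here is the use of these devices to remove the hard step from Doob's method. We have not seen this done elsewhere.

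One caveat is necessary. Read literally, theorem 4 of \cite{NV} allows the parameter to act only on transient states, and then it is false (remark \ref{rem:counter}). Theorem \ref{thm} below is the same statement when there are no transient states, and in general it assumes exactly the identifiability that the proof in \cite{NV} uses. Proposition \ref{pro:sharp} shows that our argument also covers every other case in which the printed conclusion is true.

Section 2 describes the setting and section 3 states the results. Section 4 recalls the two textbook facts. The theorem is proved in section 5, and the supplementary proposition in section 6.

\section{The setting}

Let $\mathcal X$ be a finite or countable set, and let $\Theta\subset\mathbb R^m$ be a Borel set, for instance a bounded or unbounded domain. Fixed parameter values are denoted by $s,t$, and the letter $\theta$ is kept for the random one. Under $\mathbb P^t$ the process $(X_n)_{n\ge0}$ is a homogeneous Markov chain (MC) on $\mathcal X$ with transition matrix $(p^t_{ij})$ and an arbitrary initial law, which may depend on $t$. The initial and transition probabilities are Borel functions of $t$, so that $\mathbb P^t$ is a probability kernel. The observations are $X=(X_1,X_2,\ldots)$. Put $Y_n=(X_n,X_{n+1})$ and
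$$
f^n_{ij}(X)=\frac1n\sum_{k=1}^{n-1}1(X_k=i,\ X_{k+1}=j),\qquad i,j\in\mathcal X .
$$

\begin{definition}\label{def:erg}
A MC is ergodic if, whatever its initial law, its law at time $n$ converges in total variation to one and the same invariant probability measure.
\end{definition}

\begin{Assumption}\label{ass}
For every $t\in\Theta$ the MC $(Y_n)$ is ergodic, with invariant measure $\mu^t=(\mu^t_{ij})$, and the weak law of large numbers holds: $f^n_{ij}(X)\to\mu^t_{ij}$ in $\mathbb P^t$-probability for all $i,j$.
\end{Assumption}

This is condition 2 of \cite[theorem 4]{NV}, with the law of large numbers required only for single pairs of states. The sum there includes $k=0$, which changes the frequency by at most $1/n$.

The function $\mu^t_{ij}=\lim_n\mathbb P^t(Y_n=(i,j))$ is Borel in $t$, as a limit of Borel functions. Both marginals of $\mu^t$ equal the limiting law $\pi^t$ of $X_n$. Since $\mathbb P^t(Y_n=(i,j))=\mathbb P^t(X_n=i)\,p^t_{ij}$, we have
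\begin{equation}\label{eq:mu}
\pi^t_i=\sum_j\mu^t_{ij},\qquad \mu^t_{ij}=\pi^t_i\,p^t_{ij}.
\end{equation}

\section{Main result}

Let $\theta$ have a prior distribution $\mathbb Q$ on $\Theta$ with $\mathbb E|\theta|<\infty$. The joint law and the Bayesian estimator are
$$
\mathbb P(dt,d\omega)=\mathbb Q(dt)\,\mathbb P^t(d\omega),\qquad
\hat\theta_n=\mathbb E(\theta\,|\,X_1,\ldots,X_n).
$$

\begin{Theorem}\label{thm}
Let assumption \ref{ass} hold, and suppose that
\begin{equation}\label{eq:id}
\text{for any } s\ne t \text{ there are } i,j \text{ with } p^s_{ij}\ne p^t_{ij} \text{ and } \pi^t_i>0 .
\end{equation}
Then
\begin{equation}\label{eq:cons}
\hat\theta_n\to\theta,\quad n\to\infty,\quad \mathbb P\text{-a.s.}
\end{equation}
\end{Theorem}

\begin{remark}\label{rem:counter}
Condition 1 of \cite[theorem 4]{NV} is (\ref{eq:id}) without the requirement $\pi^t_i>0$. This requirement is automatic for irreducible chains. However, definition \ref{def:erg}, which is that of \cite{NV}, admits transient states, and then it cannot simply be omitted. Take $\mathcal X=\{0,1\}$, the uniform prior on $\Theta=(0,1)$, any initial law, and
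$$
p^t_{00}=1,\qquad p^t_{11}=t,\qquad p^t_{10}=1-t .
$$
These matrices are distinct. The chain is a.s.\ absorbed at $0$, so all the hypotheses of \cite{NV} hold. But $X$ a.s.\ belongs to the countable set of eventually zero sequences. Hence $\limsup_n\hat\theta_n$ a.s.\ belongs to a fixed countable set, whereas $\theta$ is uniform. Thus $\mathbb P(\hat\theta_n\to\theta)=0$.

The gap is in \cite[lemma 10]{NV}, which asserts that $t\mapsto\mu^t$ is one-to-one. This property is equivalent to (\ref{eq:id}). Indeed, it follows from (\ref{eq:id}) by (\ref{eq:mu}). Conversely, if $p^s$ and $p^t$ agree in all rows $i$ with $\pi^t_i>0$, then $\mu^t$ is invariant for $(Y_n)$ under the parameter $s$ too, and ergodicity gives $\mu^s=\mu^t$.
\end{remark}

For particular priors and initial laws, (\ref{eq:cons}) may hold although (\ref{eq:id}) fails. The next statement, which is not needed for the theorem, accounts for all such cases.

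\begin{Proposition}\label{pro:sharp}
Under assumption \ref{ass}, convergence (\ref{eq:cons}) holds if and only if there is a Borel set $\Theta_0$ with $\mathbb Q(\Theta_0)=1$ such that the laws of $X$ under $\mathbb P^t$, $t\in\Theta_0$, are pairwise singular.
\end{Proposition}

For comparison, the criterion for general observations in \cite[proposition 7.4]{CR} requires a jointly measurable family of disjoint sets carrying these laws.

\begin{remark}
In the classical setting with a nonrandom parameter, (\ref{eq:cons}) says, by Fubini's theorem, that $\mathbb P^t(\hat\theta_n\to t)=1$ for $\mathbb Q$-almost all $t$. If $\mathbb Q$ has a positive density, this holds for Lebesgue-almost all $t\in\Theta$.
\end{remark}

\section{Auxiliary results}

The following two facts hold for any integrable $\Theta$-valued random vector $\theta$ and any random sequence $X=(X_1,X_2,\ldots)$. The law of $X$ is denoted by $\lambda$.

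\begin{Proposition}[{L\'evy; see \cite[theorem 7.23]{Kallenberg}}]\label{pro:levy}
As $n\to\infty$,
$$
\mathbb E(\theta\,|\,X_1,\ldots,X_n)\to\mathbb E(\theta\,|\,X)\quad\text{a.s.}
$$
\end{Proposition}

\begin{Proposition}[{see \cite[theorems 6.3 and 6.4]{Kallenberg}}]\label{pro:post}
There is a probability kernel $\Pi(dt\,|\,x)$ such that the pair $(\theta,X)$ has the law $\Pi(dt\,|\,x)\,\lambda(dx)$. In particular, $\mathbb E(\theta\,|\,X)=\int_\Theta t\,\Pi(dt\,|\,X)$ a.s.
\end{Proposition}

The second fact says only that the posterior distribution exists. It conceals no descriptive set theory: in $\mathbb R^m$ the kernel is built from the values of the conditional distribution function at rational points.

\section{Proof of theorem \ref{thm}}

\begin{proof}
Given $X$, draw $\theta'$ from the posterior, independently of $\theta$. That is, let $(\theta,\theta',X)$ have the law $\Pi(dt\,|\,x)\,\Pi(dt'\,|\,x)\,\lambda(dx)$. Then $(\theta',X)$ has the same law as $(\theta,X)$. Therefore, for all $i,j$ and $n$,
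\begin{align*}
\mathbb E\,|\mu^\theta_{ij}-\mu^{\theta'}_{ij}|
&\le \mathbb E\,|f^n_{ij}(X)-\mu^\theta_{ij}|+\mathbb E\,|f^n_{ij}(X)-\mu^{\theta'}_{ij}|\\
&=2\int_\Theta \mathbb E^t\,|f^n_{ij}(X)-\mu^t_{ij}|\;\mathbb Q(dt).
\end{align*}
The right-hand side tends to zero as $n\to\infty$, by assumption \ref{ass} and bounded convergence. There are countably many pairs $(i,j)$, so $\mu^\theta=\mu^{\theta'}$ a.s. By (\ref{eq:mu}), almost surely
\begin{equation}\label{eq:rows}
p^\theta_{ij}=p^{\theta'}_{ij}\quad\text{for all } i,j \text{ with } \pi^\theta_i>0 .
\end{equation}
Condition (\ref{eq:id}) now gives $\theta=\theta'$ a.s. Hence, by propositions \ref{pro:post} and \ref{pro:levy},
\begin{equation}\label{eq:end}
\theta=\mathbb E(\theta'\,|\,\theta,X)=\int_\Theta t\,\Pi(dt\,|\,X)=\mathbb E(\theta\,|\,X)=\lim_{n\to\infty}\hat\theta_n\quad\text{a.s.},
\end{equation}
which is (\ref{eq:cons}).
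\end{proof}

\begin{remark}
The same lines prove Doob's theorem for i.i.d.\ observations in a space with a countably generated $\sigma$-algebra. Replace $f^n_{ij}$ and $\mu^t_{ij}$ by the frequencies and the probabilities of the sets of a countable generating algebra. These probabilities determine the law of one observation, and hence, in an identifiable model, the parameter.
\end{remark}

\section{Proof of proposition \ref{pro:sharp}}

\begin{proof}
{\it Necessity.} Regard $\hat\theta_n$ as a function of the trajectory, and let $A_t=\{x:\hat\theta_n(x)\to t\}$. These sets are pairwise disjoint. If (\ref{eq:cons}) holds, then by Fubini's theorem the Borel set $\Theta_0=\{t:\mathbb P^t(X\in A_t)=1\}$ has prior measure one.

{\it Sufficiency.} Take $\theta'$ as in section 5. In view of (\ref{eq:end}), it is enough to show that $\theta=\theta'$ a.s. Let $R^t=\{i:\pi^t_i>0\}$. Each of the following holds almost surely:
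\begin{enumerate}
\item Relation (\ref{eq:rows}) is true, since it was obtained without (\ref{eq:id}).
\item The value $\theta$ lies in $\Theta_0$, and every initial segment of $X$ has positive probability under $\mathbb P^\theta$, since there are only countably many finite words. The same is true of $\theta'$, because $(\theta',X)$ has the law of $(\theta,X)$.
\item For some $n\ge1$ we have $X_n\in R^\theta$, since $\mathbb P^t(X_n\in R^t)\to1$ for every $t$.
\end{enumerate}
Fix a value $(t,s,x)$ of $(\theta,\theta',X)$ with these three properties, and fix $n$ with $x_n\in R^t$. The chain with matrix $p^t$ cannot leave $R^t$, because $\pi^t_j\ge\pi^t_ip^t_{ij}$. By (\ref{eq:rows}) the rows of $p^s$ and $p^t$ agree on $R^t$, so the two chains started from $x_n$ have the same law.

The event $\{X_1=x_1,\ldots,X_n=x_n\}$ has positive probability under both $\mathbb P^s$ and $\mathbb P^t$, and by the Markov property the two conditional laws of $X$ given this event coincide. Hence the laws of $X$ under $\mathbb P^s$ and $\mathbb P^t$ are not singular. Since $s,t\in\Theta_0$, it follows that $s=t$.
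\end{proof}

\begin{thebibliography}{99}

\bibitem{CR} T. Choi, R.V. Ramamoorthi, Remarks on consistency of posterior distributions, IMS Collections, 3 (2008), 170--186. arXiv:0805.3248.

\bibitem{CH} T.M. Cover, P.E. Hart, Nearest neighbor pattern classification, IEEE Trans. Inform. Theory, 13 (1967), 21--27.

\bibitem{Doob} J.L. Doob, Application of the theory of martingales, in: Le Calcul des Probabilit\'es et ses Applications, CNRS, Paris, 1949, 23--27.

\bibitem{DOR} R. Douc, J. Olsson, F. Roueff, Posterior consistency for partially observed Markov models, Stochastic Process. Appl., 130 (2020). arXiv:1608.06851.

\bibitem{Kallenberg} O. Kallenberg, Foundations of Modern Probability, 2nd ed., Springer, New York, 2002.

\bibitem{Kurtz} T.G. Kurtz, Weak and strong solutions of general stochastic models, Electron. Commun. Probab., 19 (2014). arXiv:1305.6747.

\bibitem{LM} M. Lelarge, L. Miolane, Fundamental limits of symmetric low-rank matrix estimation, Probab. Theory Related Fields, 173 (2019), 859--929.

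\bibitem{Miller} J.W. Miller, A detailed treatment of Doob's theorem, 2018. arXiv:1801.03122.

\bibitem{NV} A.I. Nurieva, A.Yu. Veretennikov, On consistency of Bayesian parameter estimations for a class of ergodic Markov models, 2022. arXiv:2204.13179.

\bibitem{YW} T. Yamada, S. Watanabe, On the uniqueness of solutions of stochastic differential equations, J. Math. Kyoto Univ., 11 (1971), 155--167.

\bibitem{Yashin} A.I. Yashin, On consistency of Bayesian parameter estimation, Problems Inform. Transmission, 17:1 (1981), 42--49.

\end{thebibliography}

\end{document}
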